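# The Optimal Sample Complexity of Subspace Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal component analysis (PCA), its kernel version, and several spectral methods for embedding and support estimation all fit a linear subspace to a sample. Rudi, Canas and Rosasco bounded the error of this fit in a two-parameter family of metrics, using only the spectrum of the covariance operator. We determine the best possible bound of this kind. For every spectrum, metric, truncation level, sample size and confidence level, we bound the error of PCA by an explicit quantity, in which the approximation error has constant $1+\varepsilon$. Up to a universal constant, no estimate of the same dimension does better over the distributions whose eigenvalues are dominated by that spectrum. Under polynomial decay, the logarithm in the known rates disappears for every finite Schatten index and is unavoidable in the operator norm. The analysis counts the directions in which the empirical covariance is inaccurate, instead of requiring that there be none.

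## 1. Introduction

Subspace learning asks for the closed linear span of the support of a distribution, given an independent sample. The usual estimate is spanned by the leading eigenvectors of the empirical covariance. In the input space this is PCA. In a feature space it is kernel PCA (Schölkopf et al., 1997), which underlies many spectral embeddings (Ham et al., 2004) and the spectral approach to support estimation (De Vito et al., 2010).

Rudi, Canas and Rosasco (2014) introduced metrics $d_{\alpha,p}$ that cover these uses, and bounded the error of PCA for every distribution on the unit ball of a Hilbert space. When the covariance eigenvalues decay as $j^{-r}$, their rate at confidence $1-\delta$ is $(\log(n/\delta)/n)^{\alpha-1/(rp)}$. Sharper results are known for the reconstruction error under further distributional assumptions (Blanchard et al., 2007; Reiß and Wahl, 2020; Milbradt and Wahl, 2020). For bounded data and the whole family of metrics, we know of neither an improvement nor a matching lower bound.

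After fixing the setting (Sec. 2), we prove an upper bound and a minimax lower bound that agree up to a universal constant (Sec. 3). They need no decay, gap or moment condition. The optimal error has three parts: the cost of truncation, the cost of directions that a typical sample misses or ranks wrongly, and the cost of high confidence. We then specialize to kernel PCA and support estimation (Sec. 4) and compare with earlier work (Sec. 5). The Appendices state the standard tools.

## 2. Problem definition and notation

Let $\rho$ be a probability measure on the unit ball of a real separable Hilbert space $\mathcal H$, and let $S_\rho$ be the closed span of its support. We observe independent $x_1,\dots,x_n\sim\rho$. We fix $0<\delta<1$ and write $L=\log(1/\delta)$.

The orthogonal projection onto $V$ is $P_V$. The symbol $\|\cdot\|_p$ denotes the Schatten norm of an operator or the $\ell_p$ norm of a sequence. Powers, products and minima of sequences are entrywise. For a compact self-adjoint $A$, we write $\lambda_1(A)\ge\lambda_2(A)\ge\dots\ge0$ for its positive eigenvalues, padded with zeros, and $\#(A>t)$ for the number of eigenvalues above $t$. The letters $K$ and $c$ denote positive universal constants, which may change between occurrences.

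### 2.1 Subspace estimates

Let $C=\mathbb E\,x\otimes x$ and $C_n=\frac1n\sum_i x_i\otimes x_i$. The eigenvalues $\sigma_j=\lambda_j(C)$ sum to at most one, and $S_\rho=\overline{\operatorname{Ran}C}$.

For $k\ge1$, the PCA estimate $\hat S_n^k$ is spanned by the leading $\min\{k,\operatorname{rank}C_n\}$ eigenvectors of $C_n$, with ties broken arbitrarily. In particular, $\hat S_n=\hat S_n^n$ is the span of the sample.

### 2.2 Performance criteria

Following Rudi et al. (2014), for $0<\alpha\le\frac12$ and $1\le p\le\infty$ we set
$$d_{\alpha,p}(S_\rho,V)=\|(P_{S_\rho}-P_V)C^\alpha\|_p=\|(I-P_V)C^\alpha\|_p .$$
The reconstruction error $d_R(S_\rho,V)=\mathbb E\|x-P_Vx\|^2$ equals $d_{1/2,2}(S_\rho,V)^2$.

Their Theorem 3.1 states that, for $n>3$, with probability at least $1-\delta$ and for all $k\le n$,
$$d_{\alpha,p}(S_\rho,\hat S_n^k)\le 3t_k^\alpha\|C^\alpha(C+t_kI)^{-\alpha}\|_p,\qquad t_k=\max\Big\{\sigma_k,\frac9n\log\frac n\delta\Big\}.\tag{1}$$
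We leave out $\alpha=0$, for which (1) is trivial.

## 3. Main results

Let $s=(s_j)_{j\ge1}$ be nonnegative, nonincreasing and summable. For integers $h\ge1$, define
$$M(h)=\#\{i: ns_i\ge h\},\qquad N(h)=\sum_i\min\{1,ns_i/h\}^h .$$
Both functions are nonincreasing, and $M\le N$. They determine three nonincreasing sequences of integers:
$$a_j=\min\{h\ge1: M(h)\le je^h\},\qquad b_j=\min\{h\ge1: N(h)\le je^h\},\qquad \omega_j=\max\{a_j,b_{\max\{j,k\}}\}.$$
Informally, $j$ directions of variance $a_j/n$ can be absent from the sample, and $j$ directions can reach empirical variance $b_j/n$ by chance. From the definitions,
$$1\le a_j\le\omega_j\le b_j\le1+\log_+\frac{N(1)}j,\qquad N(1)=n\sum_i\min\{s_i,1/n\}.\tag{2}$$

The three parts of the error are
$$\mathcal A=\|(s_{k+j}^\alpha)_{j\ge1}\|_p,\qquad \mathcal B=\|\min\{s,\omega/n\}^\alpha\|_p,$$
$$\mathcal C=\sup\Big\{\|u^\alpha\|_p:\ 0\le u_j\le s_j,\ \sum_ju_j\le\frac Ln\Big\}.$$
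We write $\Phi(s)=\mathcal A+\mathcal B+\mathcal C$. Each part is nondecreasing in $s$.

**Theorem 3.1 (Upper bound).** *Let $0<\varepsilon\le1$, and compute $\mathcal A,\mathcal B,\mathcal C$ from $s=\sigma$. With probability at least $1-\delta$, simultaneously for all $k\ge1$, $0<\alpha\le\frac12$ and $1\le p\le\infty$,*
$$d_{\alpha,p}(S_\rho,\hat S_n^k)\le(1+\varepsilon)\,\mathcal A+K\varepsilon^{-2}(\mathcal B+\mathcal C).$$

Here $\mathcal A$ is exactly the error of the best $k$-dimensional subspace, chosen with knowledge of $C$. The next result shows that the other two parts are necessary as well. Let $\mathcal P(s)$ be the set of distributions on the unit ball with $\sigma_j\le s_j$ for all $j$.

**Theorem 3.2 (Lower bound).** *Let $\mathcal H$ be infinite-dimensional, $\sum_js_j\le1$ and $0<\delta<\frac14$. Fix $n,k\ge1$, $0<\alpha\le\frac12$ and $1\le p\le\infty$. For every measurable estimate $\hat S=\hat S(x_1,\dots,x_n)$ of dimension at most $k$, there is $\rho\in\mathcal P(s)$ such that*
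$$\mathbb P\big(d_{\alpha,p}(S_\rho,\hat S)\ge c\,\Phi(s)\big)>\delta .$$

The smallest error that can be guaranteed over $\mathcal P(s)$ at confidence $1-\delta$ therefore lies between $c\Phi(s)$ and $K\Phi(s)$. PCA attains this order without knowing $s,\alpha,p$ or $\delta$.

A decay assumption turns $\Phi$ into an explicit rate.

**Theorem 3.3 (Polynomial eigenvalue decay).** *Let $s_j=Qj^{-r}$ with $Q>0$ and $r>1$, and put $z=\min\{1,L/n\}$. Up to constants depending only on $Q,r,\alpha,p$,*
$$\Phi(s)\asymp\begin{cases}
k^{-r\alpha+1/p}+n^{-\alpha+1/(rp)}+z^{(r\alpha-1/p)/(r-1)} & \text{if } 1/r<\alpha p<1,\\[2pt]
k^{-r\alpha+1/p}+n^{-\alpha+1/(rp)}+z^{\alpha} & \text{if } 1\le\alpha p<\infty,\\[2pt]
k^{-r\alpha}+(\log(2n)/n)^{\alpha}+z^\alpha & \text{if } p=\infty.
\end{cases}$$

For $\alpha p\le1/r$, already $\mathcal A=\infty$. For all other finite $p$, Theorem 3.3 removes the factor $(\log(n/\delta))^{\alpha-1/(rp)}$ from the rate given by (1). The confidence level enters through a separate term, whose exponent changes form at $\alpha p=1$.

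**Remark 3.4.** Theorem 3.1 implies (1), up to a universal constant, for every spectrum. Indeed, $\omega_j\le1+\log n\le nt_k$, $L\le nt_k$ and $\sigma_{k+j}\le\min\{\sigma_j,t_k\}$. Hence each of $\mathcal A,\mathcal B,\mathcal C$ is at most
$$\|\min\{\sigma,t_k\}^\alpha\|_p\le(2t_k)^\alpha\|C^\alpha(C+t_kI)^{-\alpha}\|_p .$$

### 3.1 Proofs

For the upper bound we take $s=\sigma$ and rescale: $\Sigma=nC$, $\hat\Sigma=nC_n$ and $\mu_j=n\sigma_j$. For $0<\eta\le\frac18$, the operators
$$A^-_\eta=(1-\eta)\Sigma-\hat\Sigma,\qquad A^+_\eta=\hat\Sigma-(1+\eta)\Sigma$$
record where the sample underestimates and overestimates the covariance. Put $P^\perp=I-P_{\hat S_n^k}$.

The first lemma is deterministic and reduces the problem to the eigenvalues of $A_\eta^\pm$. The following two lemmas bound those eigenvalues.

**Lemma 3.5.** *Suppose that, for some $\nu\ge1$ and some nonincreasing sequence $\xi\ge0$,*
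$$\lambda_j(A^-_\eta)\le\nu(a_j+\xi_j),\qquad\lambda_j(A_\eta^+)\le\nu(b_j+\xi_j)\qquad\text{for all }j.\tag{3}$$
*Then, for all $i,j,k\ge1$,*
$$\lambda_{i+2j-2}(P^\perp\Sigma P^\perp)\le\frac{1+\eta}{1-\eta}\,\mu_{k+i}+6\nu(\omega_j+\xi_j).$$

*Proof.* We have $(1-\eta)\Sigma=\hat\Sigma+A_\eta^-$ and $\lambda_l(P^\perp\hat\Sigma P^\perp)=\lambda_{k+l}(\hat\Sigma)$. By (B1),
$$(1-\eta)\lambda_{i+2j-2}(P^\perp\Sigma P^\perp)\le\lambda_{k+i+j-1}(\hat\Sigma)+\nu(\omega_j+\xi_j).$$
Since $5/(1-\eta)\le6$, it suffices to show that
$$\lambda_{k+i+j-1}(\hat\Sigma)\le(1+\eta)\mu_{k+i}+4\nu(\omega_j+\xi_j).\tag{4}$$
We apply (B1) to $\hat\Sigma=(1+\eta)\Sigma+A_\eta^+$ in one of two ways. Let $m=\lceil k/2\rceil$.

**[Case $j\ge k$ or $\mu_m\ge a_j$].** Here $b_j\le3\omega_j$. This is clear if $j\ge k$. Otherwise $k/2\le M(a_j)\le je^{a_j}$, so
$$N(a_j+b_k+1)\le N(b_k)\le ke^{b_k}\le je^{a_j+b_k+1},$$
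which gives $b_j\le a_j+b_k+1\le3\omega_j$. Now (B1) with indices $k+i$ and $j$ yields (4).

**[Case $j<k$ and $\mu_m<a_j$].** Let $l=k+i+j-m$, so that $l\ge\max\{j,k/2\}$. Then $N(b_k+1)\le ke^{b_k}\le le^{b_k+1}$, and hence $b_l\le b_k+1\le2\omega_j$. By (B1) with indices $m$ and $l$, the left side of (4) is at most $2a_j+\nu(2\omega_j+\xi_j)$. ∎

**Lemma 3.6 (Number of inaccurate directions).** *Let $\kappa=\lceil16/\eta^2\rceil$. For every integer $h\ge1$,*
$$\mathbb E\,\#(A_\eta^->21\kappa h)\le M(h)e^{-h},\qquad\mathbb E\,\#(A_\eta^+>21\kappa h)\le N(h)e^{-h}.$$

*Proof.* We may assume that $\mathcal H=S_\rho$ and that this space is finite-dimensional. Indeed, projecting $x$ onto the first $D$ eigenvectors of $C$ does not increase $M$ or $N$. It replaces $A_\eta^\pm$ by compressions whose eigenvalue counts increase to those of $A_\eta^\pm$ as $D\to\infty$, so monotone convergence applies.

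Set $t=\kappa h$. Let $\Pi$ be the spectral projection of $\Sigma$ for $[t,\infty)$, which has rank $M(t)$. Let $W$ equal $\sqrt t\,\Sigma^{-1/2}$ on $\operatorname{Ran}\Pi$ and the identity on its orthogonal complement. Define
$$y=Wx,\qquad u=\Pi y,\qquad v=(I-\Pi)y,\qquad Y=y\otimes y-v\otimes v .$$
Then $\|y\|\le1$, $n\mathbb E\,y\otimes y\preceq tI$, and $n\mathbb EY=n\mathbb E\,u\otimes u=t\Pi$. With subscripts referring to sample points, put
$$G=\sum_iY_i-t\Pi,\qquad\hat\Sigma_0=\sum_iv_i\otimes v_i .$$
We have
$$W\hat\Sigma W=t\Pi+G+\hat\Sigma_0,\qquad W\Sigma W=t\Pi+\Sigma(I-\Pi),\qquad W^2\succeq I-\Pi .$$
It follows that
$$W(A_\eta^--21tI)W\preceq-G-\eta tI,$$
$$W(A_\eta^+-21tI)W\preceq(G-\eta tI)+\big(\hat\Sigma_0-20t(I-\Pi)\big).$$
By (B2),
$$\#(A_\eta^->21t)\le\#(-G>\eta t),\qquad\#(A_\eta^+>21t)\le\#(G>\eta t)+\#(\hat\Sigma_0>20t).\tag{5}$$

**[Bound for $G$].** We have $\|Y\|_\infty\le1$ and, since $u\perp v$,
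$$Y^2=\|u\|^2\,y\otimes y+\|v\|^2\,u\otimes u .$$
So $V=n\mathbb EY^2$ satisfies $V\preceq2tI$ and $\operatorname{Tr}V\le2n\mathbb E\|u\|^2=2tM(t)$. Subtracting $v\otimes v$ has made this trace bound independent of the small eigenvalues.

Let $\psi(z)=e^z-1-z$ and $\theta=\eta/4$. By $\mathbb EG=0$, Theorem A.1(a) and convexity of the exponential,
$$\mathbb E\operatorname{Tr}\psi(\pm\theta G)\le\operatorname{Tr}(e^{\theta^2V}-I)\le\frac{\operatorname{Tr}V}{2t}e^{2\theta^2t}\le M(t)e^{\eta^2t/8}.$$
The function $\psi$ is nonnegative, and $\psi(z)\ge e^z/2$ for $z\ge2$. Since $\theta\eta t=\eta^2t/4\ge4h$, we get
$$\mathbb E\,\#(\pm G>\eta t)\le2M(t)e^{-\eta^2t/8}\le2M(t)e^{-2h}\le M(t)e^{-h}.\tag{6}$$

**[Bound for $\hat\Sigma_0$].** Split the indices with $\mu_i<t$ into blocks
$$I_l=\{i:\ \mu_i<t,\ \ e^{2-2^{l+1}}<\mu_i/t\le e^{2-2^l}\},\qquad l\ge1 .$$
Let $v^{(l)}$ be the component of $v$ along the eigenvectors in block $l$, and put
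$$w^{(l)}=v^{(l)}\big/\sqrt{\|v^{(l)}\|^2+2^{-l}} .$$
The squared denominators sum to at most 2, so Cauchy–Schwarz gives $v\otimes v\preceq2\sum_lw^{(l)}\otimes w^{(l)}$. Hence $\hat\Sigma_0\preceq2\bigoplus_lT_l$, where $T_l=\sum_iw_i^{(l)}\otimes w_i^{(l)}$ acts on a space of dimension $|I_l|$.

We have $\|w^{(l)}\|\le1$ and $\mathbb ET_l\preceq2^le^{2-2^l}tI$. Apply Theorem A.1(b) with $\theta=2^{l-1}$. Since $e^\theta2^le^{2-2^l}=2e^2\theta e^{-\theta}<6$, it gives $\mathbb E\operatorname{Tr}e^{\theta T_l}\le|I_l|e^{6t}$. Therefore
$$\mathbb E\,\#(T_l>10t)\le|I_l|e^{(6-5\cdot2^l)t}\le|I_l|e^{(1-2^{l+1})t}\le e^{-t}\sum_{i\in I_l}(\mu_i/t)^t .$$
Summing over $l$ gives $\mathbb E\,\#(\hat\Sigma_0>20t)\le e^{-t}(N(t)-M(t))$. Together with (5), (6) and $t\ge h$, this proves the lemma. ∎

The next lemma shows that all eigenvalues share a single deviation of total size $L$.

**Lemma 3.7 (Joint deviation).** *With probability at least $1-\delta$, there is a nonincreasing sequence $\xi\ge0$ with $\sum_j\xi_j\le L$ for which (3) holds with $\nu=K\eta^{-2}$.*

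*Proof.* We treat $A^+$. The argument for $A^-$ is the same, with $a_j$, $M$ and $\Sigma-\hat\Sigma$ in place of $b_j$, $N$ and $\hat\Sigma-\Sigma$. Let $\Lambda_j(A)=\sum_{i\le j}\lambda_i(A)$.

**[Expectation].** Let $\tau=21\lceil64/\eta^2\rceil$. Every $\lambda\ge0$ satisfies $\lambda\le\tau b_j+\tau\sum_{h\ge b_j}\mathbf 1\{\lambda>\tau h\}$. Lemma 3.6, applied with $\eta/2$, gives
$$\mathbb E\Lambda_j(A^+_{\eta/2})\le\tau jb_j+\tau\sum_{h\ge b_j}N(h)e^{-h}\le\tau j(b_j+2)\le K_1\eta^{-2}jb_j .$$

**[Concentration].** Let $\mathcal T_j=\{T:0\preceq T\preceq I,\ \operatorname{Tr}T\le j\}$. Put $z=L+2j$ and $R=K_2\eta^{-3}(jb_j+z)$, where $K_2\ge8K_1$ is a large universal constant. Consider
$$Z=\sup\{\operatorname{Tr}T(\hat\Sigma-\Sigma):\ T\in\mathcal T_j,\ \operatorname{Tr}T\Sigma\le R\}.$$
By (B3), $\mathbb EZ\le\eta R/2+\mathbb E\Lambda_j(A^+_{\eta/2})\le5\eta R/8$.

The functions $\langle x,Tx\rangle$ in this supremum take values in $[0,1]$ and have variance at most $R/n$. The supremum can be restricted to a countable set that is dense in trace norm. By Theorem A.2, with probability at least $1-\delta e^{-2j}$,
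$$Z\le\tfrac58\eta R+\sqrt{6zR}+z/3\le\eta R .$$
The last step holds for large $K_2$ because $z\le\eta^3R/K_2$.

If $T\in\mathcal T_j$ has $\operatorname{Tr}T\Sigma>R$, we apply this bound to $RT/\operatorname{Tr}T\Sigma$. Thus $\operatorname{Tr}T(\hat\Sigma-\Sigma)\le\eta\max\{R,\operatorname{Tr}T\Sigma\}$ on all of $\mathcal T_j$. By (B3),
$$\Lambda_j(A_\eta^+)\le\eta R\le\nu_0(jb_j+L),\qquad\nu_0=3K_2\eta^{-2}.\tag{7}$$
Since $2\sum_je^{-2j}<1$, inequality (7) and its analogue for $A^-$ hold for all $j$ with probability at least $1-\delta$.

**[Individual eigenvalues].** Let $J$ be the largest index with $\lambda_J(A_\eta^+)>2\nu_0b_J$, or $J=0$ if there is none. It is finite by compactness. If $J\ge1$, then $\nu_0Jb_J\le\Lambda_J(A_\eta^+)/2$, so (7) gives $\Lambda_J(A_\eta^+)\le2\nu_0L$.

The sequence $\xi_j^+=\lambda_j(A_\eta^+)\mathbf 1\{j\le J\}/(2\nu_0)$ is therefore nonincreasing and has sum at most $L$. Moreover, $\lambda_j(A_\eta^+)\le2\nu_0(b_j+\xi_j^+)$ for all $j$. Define $\xi^-$ likewise, and take $\xi=(\xi^++\xi^-)/2$ and $\nu=4\nu_0$. ∎

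*Proof of Theorem 3.1.* Take $\eta=\varepsilon/8$ and work on the event of Lemma 3.7, which does not depend on $k,\alpha,p$. Let $\gamma_l=\lambda_l(P^\perp CP^\perp)$.

For unit vectors $f$, Jensen's inequality gives $\langle f,C^{2\alpha}f\rangle\le\langle f,Cf\rangle^{2\alpha}$. By the min–max principle on $\operatorname{Ran}P^\perp$, the $l$-th singular value of $P^\perp C^\alpha$ is at most $\gamma_l^\alpha$.

Apply Lemma 3.5 with $j=\lceil\eta l\rceil$ and $i=l-2j+2\ge(1-2\eta)l$. Since also $\gamma_l\le\sigma_l\le\sigma_j$, we obtain
$$\gamma_l\le\frac{1+\eta}{1-\eta}\,\sigma_{k+\lceil(1-2\eta)l\rceil}+K\eta^{-2}\big(\min\{\sigma_j,\omega_j/n\}+\min\{\sigma_j,\xi_j/n\}\big).$$
The sequence $\min\{\sigma,\xi/n\}$ is admissible in the definition of $\mathcal C$. Raise to the power $\alpha$, take $\ell_p$ norms in $l$, and use Lemma C.1:
$$d_{\alpha,p}(S_\rho,\hat S_n^k)\le\Big(\frac{1+\eta}{1-\eta}\Big)^{\alpha}(1-2\eta)^{-1/p}\mathcal A+K\eta^{-2\alpha-1/p}(\mathcal B+\mathcal C).$$
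The coefficient of $\mathcal A$ is at most $(1-3\eta)^{-1}\le1+\varepsilon$, and $2\alpha+1/p\le2$. ∎

For the lower bound we use distributions on orthonormal vectors. Take weights $0\le u_j\le s_j$ for $j\le D$, and set $u_j=0$ for $D<j\le D'=D+4k$. Draw independent labels $J_1,\dots,J_n$, each equal to $j$ with probability $u_j$ and to $0$ with the remaining probability. Let $n_j$ be the number of occurrences of $j$.

Call $j\in\{1,\dots,D'\}$ *hidden* if at least $4k$ labels in $\{1,\dots,D'\}$ have count $n_j$, and let $\chi_j$ be the indicator of this event. Every label with count zero is hidden.

**Lemma 3.8 (Hidden directions).** *If $\mathbb P(\|u^\alpha\chi\|_p\ge t)>2\delta$, then for every estimate $\hat S$ of dimension at most $k$ there is $\rho\in\mathcal P(s)$ with $\mathbb P(d_{\alpha,p}(S_\rho,\hat S)\ge t/2)>\delta$.*

*Proof.* Take orthonormal $e_1,\dots,e_{D'}$ and a uniform random permutation $\pi$, independent of the labels. Set $x_i=e_{\pi(J_i)}$, or $x_i=0$ if $J_i=0$. Given $\pi$, this is an independent sample from a distribution $\rho_\pi\in\mathcal P(s)$ with covariance $\sum_ju_j\,e_{\pi(j)}\otimes e_{\pi(j)}$.

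Condition on the counts only. If $n_i=n_j$, exchange $i$ and $j$ in the label sequence, and exchange $\pi(i)$ and $\pi(j)$. This preserves the conditional law and leaves the sample unchanged. So $\|P_{\hat S}e_{\pi(i)}\|^2$ and $\|P_{\hat S}e_{\pi(j)}\|^2$ have the same conditional mean.

Since $\sum_j\|P_{\hat S}e_{\pi(j)}\|^2\le k$, the variable $\zeta_j=1-\|P_{\hat S}e_{\pi(j)}\|^2$ has conditional mean at least $3/4$ for each hidden $j$. By (B4), $d_{\alpha,p}(S_{\rho_\pi},\hat S)\ge\|u^\alpha\chi\zeta\|_p$. By Lemma C.2, this is at least $\frac12\|u^\alpha\chi\|_p$ with conditional probability at least $\frac12$.

The error is thus at least $t/2$ with overall probability greater than $\delta$. The same then holds for some fixed $\pi$. ∎

*Proof of Theorem 3.2.* First let $x=e_j$ with probability $s_j$, and $x=0$ otherwise. Since $P_{\hat S}C^\alpha$ has rank at most $k$, (B4) shows that the error is always at least $\mathcal A$. It remains to treat $\mathcal B$ and $\mathcal C$ when $\mathcal A<\infty$.

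We may assume that $s_j=0$ for $j>D$. Indeed, truncation at a large $D$ leaves $M$ unchanged. It also preserves the finitely many strict inequalities $N(h)>ke^h$ for $h<b_k$, so it leaves $b_k$ unchanged. It therefore changes $\mathcal C$ and
$$\mathcal B'=\big\|\big(\min\{s_j,\max\{a_j,b_k\}/n\}^\alpha\big)_j\big\|_p\ge\mathcal B$$
by at most $\|(s_j^\alpha)_{j>D}\|_p$, which tends to zero.

Now $\mathcal B'\le\sqrt{12}\,\mathcal B_1+\mathcal B_2+\mathcal B_3$, where
$$\mathcal B_1=\|\min\{s,1/n\}^\alpha\|_p,\quad\mathcal B_2=\|(a/n)^\alpha\mathbf 1\{a\ge13\}\|_p,\quad\mathcal B_3=\mathbf 1\{b_k\ge13\}\,\|\min\{s,b_k/n\}^\alpha\|_p .$$
For each of $\mathcal C,\mathcal B_1,\mathcal B_2,\mathcal B_3$, we give weights for which $\|u^\alpha\chi\|_p$ is at least $c$ times that quantity with probability greater than $2\delta$. The theorem follows from Lemma 3.8 by choosing the largest of these four quantities and $\mathcal A$. We use $1-t\ge e^{-2t}$ for $0\le t\le\frac12$.

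**[Term $\mathcal C$].** Let $v$ attain the supremum defining $\mathcal C$, and take $u=v/4$. All $J_i$ equal zero with probability at least $e^{-L/2}=\sqrt\delta>2\delta$. Every label is then hidden.

**[Term $\mathcal B_1$].** Take $u=\frac14\min\{s,1/n\}$. Each label has count zero with probability at least $\frac34$. By Lemma C.2, $\|u^\alpha\chi\|_p\ge\frac12\|u^\alpha\|_p$ with probability at least $\frac12$.

**[Term $\mathcal B_2$].** Take $u_i=(a_i-1)/(8n)$. If $a_i\ge2$, then $M(a_i-1)>i$, so $ns_i\ge a_i-1$. Hence $u_i\le s_i/8$ for all $i$.

Fix $j$ with $h=a_j-1\ge12$, and let $g=\lfloor h/2\rfloor$. For $j\le i\le je^{h/2}$ we have $M(g)\ge M(h)>je^h\ge ie^g$. Thus $g\le a_i-1\le h$, and
$$a_j/32\le nu_i\le h/8 .$$
Let $X$ be the number of these labels with count zero. Then $\mathbb EX\ge j(e^{h/2}-1)e^{-h/4}\ge16j$. The events $\{n_i=0\}$ are pairwise negatively correlated, so $\operatorname{Var}X\le\mathbb EX$. Chebyshev's inequality gives $\mathbb P(X\ge j)\ge\frac34$.

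So, whenever $a_j\ge13$, the $j$-th largest entry of $u\chi$ is at least $a_j/(32n)$ with probability at least $\frac34$. Lemma C.2, applied to the indicators of these events, gives $\|u^\alpha\chi\|_p\ge c\mathcal B_2$ with probability at least $\frac12$.

**[Term $\mathcal B_3$].** Assume $h=b_k-1\ge12$, and let $\tau_i=\min\{1,ns_i/h\}$. Then $n\ge\sum_i\tau_i^h>ke^h$, and in particular $h\le n$. Take
$$u_i=\frac{h\tau_i}{40n}=\frac1{40}\min\{s_i,h/n\}.$$
Let $R_m$ be the number of labels in $\{1,\dots,D'\}$ with count $m$. For $1\le m\le h/5$, the bound $\binom nm\ge(n/m)^m$ gives
$$\mathbb ER_m\ge\sum_i(nu_i/m)^me^{-2nu_i}\ge8^{-h/5}e^{-h/20}\sum_i\tau_i^h\ge ke^{h/2}.$$

Deleting one draw changes $R_m$ by at most one, and only if the label drawn has count $m$ or $m+1$. Also,
$$(m+1)\,\mathbb P(n_i=m+1)=\frac{(n-m)u_i}{1-u_i}\,\mathbb P(n_i=m)\le\frac h{20}\,\mathbb P(n_i=m).$$
Theorem A.3 therefore gives
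$$\operatorname{Var}R_m\le m\,\mathbb ER_m+(m+1)\,\mathbb ER_{m+1}\le\tfrac h4\,\mathbb ER_m .$$
Since $\mathbb ER_m\ge8k$, Chebyshev's inequality yields $\mathbb P(R_m<4k)\le he^{-h/2}$. The probability that this happens for some $1\le m\le h/5$ is at most $h^2e^{-h/2}/5\le\frac18$.

By Markov's inequality, $\mathbb P(n_i>h/5)\le\frac18$. Each label is thus hidden with probability at least $\frac34$. Lemma C.2 gives $\|u^\alpha\chi\|_p\ge c\mathcal B_3$ with probability at least $\frac12$. ∎

*Proof of Theorem 3.3.* Clearly $\mathcal A\asymp k^{-r\alpha+1/p}$.

Let $p<\infty$ and $q=\alpha p$. Comparison with an integral gives $\sum_j(\log_+(T/j))^q\le\Gamma(1+q)\,T$ for $T>0$. Hence, by (2), every spectrum satisfies
$$\mathcal B_1\le\mathcal B\le\mathcal B_1+n^{-\alpha}\big(\Gamma(1+q)N(1)\big)^{1/p},\qquad\mathcal B_1=\|\min\{s,1/n\}^\alpha\|_p .\tag{8}$$
For $s_j=Qj^{-r}$, splitting the sums at $j=n^{1/r}$ gives $N(1)\asymp n^{1/r}$ and $\mathcal B_1\asymp n^{-\alpha+1/(rp)}$. So $\mathcal B\asymp n^{-\alpha+1/(rp)}$.

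For $p=\infty$, we have $\mathcal B=\min\{Q,\omega_1/n\}^\alpha$. By (2), $\omega_1\lesssim\log(2n)$. Conversely, $\lfloor(Qn/a_1)^{1/r}\rfloor=M(a_1)\le e^{a_1}$ forces $a_1\gtrsim\log(2n)$.

Finally, every $u$ admissible for $\mathcal C$ has $\|u\|_1\lesssim z$. If $1\le\alpha p\le\infty$, then $\|u^\alpha\|_p\le\|u\|_1^\alpha\lesssim z^\alpha$, and $u_1=\min\{Q,z\}$ attains this order. If $1/r<q<1$, let $m=\lceil z^{-1/(r-1)}\rceil$. Hölder's inequality gives
$$\sum_ju_j^q\le m^{1-q}\|u\|_1^q+\sum_{j>m}s_j^q\lesssim m^{1-rq}.$$
The admissible choice $u_j=\min\{1,Q\}m^{-r}\mathbf 1\{j\le m\}$ attains this order. Thus $\mathcal C\asymp m^{1/p-r\alpha}\asymp z^{(r\alpha-1/p)/(r-1)}$. ∎

## 4. Applications of subspace learning

### 4.1 Kernel PCA and embedding methods

A kernel bounded by one on the diagonal maps the data into the unit ball of its feature space, so Section 3 applies to kernel PCA. For $\alpha=\frac12$ and $p=2$, inequality (8) gives $\mathcal B^2\le4N(1)/n$, and $\mathcal C^2\le L/n$. Squaring Theorem 3.1 and rescaling $\varepsilon$ yields the following.

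**Corollary 4.1 (Reconstruction error).** *For each $\varepsilon>0$ there is $K_\varepsilon$, depending only on $\varepsilon$, such that with probability at least $1-\delta$, for all $k$,*
$$d_R(S_\rho,\hat S_n^k)\le(1+\varepsilon)\sum_{j>k}\sigma_j+K_\varepsilon\Big(\sum_j\min\{\sigma_j,1/n\}+\frac Ln\Big).$$

For $\sigma_j\le Qj^{-r}$ this is $O(k^{1-r}+n^{-1+1/r}+L/n)$. For $\sigma_j\le Qe^{-\gamma j}$ it is $O(e^{-\gamma k}+(\log n+L)/n)$. At fixed confidence and large $k$, the rates obtained from (1) are $(\log n/n)^{1-1/r}$ and $(\log n)^2/n$ (see also Sterge et al., 2020). The new rates are minimax optimal, by Theorem 3.2 and (8).

### 4.2 Support estimation

The estimator of De Vito et al. (2010) accepts a point when its feature vector is close to the estimated subspace. Rudi et al. (2014) relate its convergence to $d_{\alpha,\infty}$. For $k=n$ we have $b_n=1$ and $\sigma_{n+1}\le\min\{\sigma_1,1/n\}$, so Theorem 3.1 takes a short form.

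**Corollary 4.2 (Set learning).** *With probability at least $1-\delta$, for all $0<\alpha\le\frac12$,*
$$d_{\alpha,\infty}(S_\rho,\hat S_n)\le K\min\Big\{\sigma_1,\frac{a_1+L}n\Big\}^\alpha .$$

Under polynomial decay, $a_1\asymp\log n$. Theorem 3.2 then shows that the known rate $(\log n/n)^\alpha$ for this metric cannot be improved by any estimate, however large its prescribed dimension. Under exponential decay, $M(h)=\lfloor\gamma^{-1}\log_+(Qn/h)\rfloor$, so $a_1\asymp\log\log n$. The optimal rate is then $(\log\log n/n)^\alpha$.

## 5. Discussion

**Earlier bounds.** The closest result is (1). Its proof requires $C_n+tI$ and $C+tI$ to be comparable in every direction, which in general forces $t\gtrsim\log(n/\delta)/n$. Our comparison of $C_n$ with $C$ descends from theirs, but allows exceptional directions and charges each only for its own singular value.

Blanchard et al. (2007) obtain fast rates for the reconstruction error from fourth-order spectral information. Reiß and Wahl (2020) and Milbradt and Wahl (2020) work under sub-Gaussian assumptions. The latter obtain $d_R=O(k^{1-r})$ for $k$ up to a multiple of $n$, which Theorem 3.2 rules out under boundedness alone. Wahl (2021) proves lower bounds for the excess risk in Gaussian models. Hayakawa et al. (2023) treat bounded kernels with a different criterion, the mean unsquared distance to the subspace.

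**Origin of the tools.** The function $\psi$ is used in Lemma 3.6 as in Minsker (2017). The rescaling in Lemma 3.7 is the localization argument of Bartlett et al. (2005), which Blanchard et al. (2007) applied to kernel PCA. Other bounds for interior eigenvalues appear in Gittens and Tropp (2011) and Barzilai and Shamir (2024). Coupon collecting is the standard example behind the logarithm in matrix Chernoff bounds (Tropp, 2012), and rare atoms are a classical device for lower bounds in learning (Ehrenfeucht et al., 1989).

**Choice of truncation parameter $k$.** Under polynomial decay and at fixed confidence, (1) stops improving at $k\asymp(n/\log n)^{1/r}$. By Theorem 3.3, this is the correct threshold only for $p=\infty$. For finite $p$, the minimax error keeps decreasing until $k\asymp n^{1/r}$. Moreover, if $\sigma_j\asymp j^{-r}$, $1/r<\alpha p<\infty$ and $k=o(n^{1/r})$, then $\mathcal B+\mathcal C=o(\mathcal A)$. PCA is then within a factor $1+o(1)$ of the best $k$-dimensional subspace.

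For irregular spectra, $k$ also acts through $b_k$. Let $p=\infty$, $s_1=\frac12$ and $s_2=\dots=s_{n+1}=\frac1{2n}$, with all other entries zero. Then $a_1=b_n=1$, while $b_1\asymp\log n/\log\log n$. At fixed confidence, the minimax error has order $(\log n/(n\log\log n))^\alpha$ for $k=1$ and $n^{-\alpha}$ for $k=n$, although $\mathcal A$ is the same in both cases.

**Scope.** The lower bound is a worst case over $\mathcal P(s)$, and individual distributions can be easier. We have not optimized the universal constants, so (1) can be numerically smaller at moderate $n$.

The restriction $\alpha\le\frac12$ cannot be dropped from Theorem 3.1. Let $x=(e_0\pm e_J)/\sqrt2$, with a fair sign and an independent $J$ uniform on $\{1,\dots,n^2\}$. With probability at least $\frac12$ the sampled indices are distinct, and $e_0$ is then at distance $(n+1)^{-1/2}$ from $\hat S_n$. So $d_{\alpha,\infty}(S_\rho,\hat S_n)\ge2^{-\alpha}(n+1)^{-1/2}$, whereas $\Phi=O(n^{-\alpha})$ for $k=n$, $p=\infty$ and fixed $\delta$.

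## Appendix A. Concentration bounds

**Theorem A.1** (Tropp, 2012, Lemma 3.4). *Independent bounded random symmetric matrices $Z_i$ satisfy*
$$\mathbb E\operatorname{Tr}\exp\Big(\sum_iZ_i\Big)\le\operatorname{Tr}\exp\Big(\sum_i\log\mathbb Ee^{Z_i}\Big).$$
*In particular, for independent copies $Y_1,\dots,Y_n$ of a random symmetric matrix $Y$:*

*(a) if $\|Y\|_\infty\le1$ and $|\theta|\le\frac12$, then $\mathbb E\operatorname{Tr}\exp(\theta\sum_i(Y_i-\mathbb EY))\le\operatorname{Tr}\exp(\theta^2n\mathbb EY^2)$;*

*(b) if $0\preceq Y\preceq I$ and $\theta>0$, then $\mathbb E\operatorname{Tr}\exp(\theta\sum_iY_i)\le\operatorname{Tr}\exp((e^\theta-1)n\mathbb EY)$.*

Both consequences use $\log B\preceq B-I$ and the monotonicity of $\operatorname{Tr}\exp$. Part (a) also uses $e^z\le1+z+z^2$ on $[-1,1]$, and part (b) uses $e^{\theta z}\le1+(e^\theta-1)z$ on $[0,1]$.

**Theorem A.2** (Bousquet, 2002). *Let $x_1,\dots,x_n$ be i.i.d., and let $\mathcal F$ be a countable class of measurable functions with $\mathbb Ef=0$, $|f|\le1$ and $n\mathbb Ef^2\le v$. Put $Z=\sup_{f\in\mathcal F}\sum_if(x_i)$. For $z>0$, with probability at least $1-e^{-z}$,*
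$$Z\le\mathbb EZ+\sqrt{2z(v+2\mathbb EZ)}+z/3 .$$

**Theorem A.3** (Efron–Stein; Boucheron et al., 2013, Theorem 3.1). *Let $Z,Z_1,\dots,Z_n$ be square-integrable functions of $n$ independent variables, where $Z_i$ does not depend on the $i$-th variable. Then $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z_i)^2$.*

## Appendix B. Properties of self-adjoint operators

We use the following standard facts (Bhatia, 1997; Simon, 2005). Here $A$ and $B$ are compact and self-adjoint.

**(B1)** $\lambda_{i+j-1}(A+B)\le\lambda_i(A)+\lambda_j(B)$, and $\lambda_j(PAP)\le\lambda_j(A)$ for every orthogonal projection $P$.

**(B2)** The number of positive eigenvalues of a symmetric matrix is monotone for $\preceq$, subadditive, and unchanged by $A\mapsto WAW$ for invertible symmetric $W$.

**(B3)** $\sum_{i\le j}\lambda_i(A)=\sup\{\operatorname{Tr}TA:\ 0\preceq T\preceq I,\ \operatorname{Tr}T\le j\}$.

**(B4)** For $1\le p\le\infty$, the Schatten norm of any compact operator is at least the $\ell_p$ norm of its diagonal in any orthonormal system. If $A\succeq0$ and $F$ has rank at most $k$, then the $j$-th singular value of $A-F$ is at least $\lambda_{k+j}(A)$.

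## Appendix C. Auxiliary proofs

**Lemma C.1.** *If $w\ge0$ is nonincreasing and $0<\theta\le1$, then $\|(w_{\lceil\theta l\rceil})_{l\ge1}\|_p\le\theta^{-1/p}\|w\|_p$.*

*Proof.* If exactly $m$ entries of $w$ exceed $t$, then $\lfloor m/\theta\rfloor$ entries of the stretched sequence do. Integrate against $pt^{p-1}\,dt$. The case $p=\infty$ is immediate. ∎

**Lemma C.2.** *Let $\beta\ge0$ be a fixed finite vector. Let $\zeta_j\in[0,1]$ be random variables, possibly dependent, with $\mathbb E\zeta_j\ge\frac34$ whenever $\beta_j>0$. Then $\mathbb P(\|\beta\zeta\|_p\ge\frac12\|\beta\|_p)\ge\frac12$.*

*Proof.* Choose $w\ge0$ of dual norm one with $\sum_jw_j\beta_j=\|\beta\|_p$. The nonnegative variable $\sum_jw_j\beta_j(1-\zeta_j)$ has mean at most $\|\beta\|_p/4$. By Markov's inequality, it is at most $\|\beta\|_p/2$ with probability at least $\frac12$. On that event, $\|\beta\zeta\|_p\ge\sum_jw_j\beta_j\zeta_j\ge\|\beta\|_p/2$. ∎
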